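\documentclass[final,3p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Liao-type stability criterion for triangular switching systems under perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a time-varying switched system whose linear part is bounded and upper triangular, with a negative Liao-type exponent $\chi$ over time blocks of length at most $T$. Dai, Huang and Xiao showed that it remains globally exponentially stable under perturbations of linear growth whose growth constant is eventually small. We prove their theorem with one change of variables and one differential inequality. The change of variables replaces each diagonal coefficient by its own mean on each block. For diagonal linear parts, the proof raises the admissible size of the perturbation from $|\chi|e^{-2\gamma T}$ to $|\chi|e^{-\gamma T/2}$, where $\gamma$ is the spread of the diagonal coefficients. A planar example shows that the coefficient $1/2$ cannot be lowered.
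\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}

Let $d\ge2$, let $\R_+=(0,+\infty)$, and write $\|\cdot\|$ for the Euclidean norm on $\R^d$ and for the corresponding operator norm. Let $\mathcal I$ be a set of modes, possibly infinite. For each $i\in\mathcal I$ we are given continuous maps $A_i\colon\R_+\to\R^{d\times d}$ and $F_i\colon\R_+\times\R^d\to\R^d$ with
\begin{equation}\label{eq1.1}
\|A_i(t)\|\le\alpha\quad\text{and}\quad\|F_i(t,x)\|\le L(t)\|x\|,
\end{equation}
where the constant $\alpha$ and the bounded function $L(\cdot)$ do not depend on $i$. A sequence of modes $\sigma_1,\sigma_2,\dotsc$ and times $0=\tau_0<\tau_1<\dotsb$ tending to $+\infty$ define the switching law $u(t)=\sigma_n$ for $\tau_{n-1}<t\le\tau_n$, and with it the system
\begin{equation}\label{eq1.2}
\dot x(t)=A_{u(t)}(t)x(t)+F_{u(t)}(t,x(t)),\qquad t\in\R_+.
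\end{equation}
Solutions are locally absolutely continuous and need not be unique. We call \eqref{eq1.2} \emph{globally exponentially stable} if there are $C,\mu>0$ such that every maximal solution starting at time $0$ exists for all $t\ge0$ and satisfies $\|x(t)\|\le Ce^{-\mu t}\|x(0)\|$.

A negative Lyapunov exponent of the linear part does not ensure this property, however small the perturbation. For upper triangular $A_i(t)$, Dai, Huang and Xiao \cite[Theorem~3.1]{DHX11} proved that a negative \emph{Liao-type exponent} does ensure it, provided that $L(t)$ is eventually small. Their theorem extends \cite{Dai06,DHX10}, which build on methods of Liao. A criterion of the same kind is applied to stabilization in \cite[\S5]{Dai12}. Our aim is to simplify the proof of their theorem.

We know of two earlier routes to it. The proof in \cite{DHX11} divides time into blocks. On each block it changes variables so that all diagonal coefficients become equal to the \emph{largest} of their means. These changes of variables do not fit together at the ends of the blocks. One therefore needs a Lyapunov function for each block, a comparison across the jumps, and an iteration of the resulting estimates. That proof also uses a uniqueness lemma from \cite{DHX10} and a separate reduction of the triangular case to the diagonal one.

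The other route is Vinograd's method of upper functions and central exponents \cite{Vin,BVGN,Adr}. One first bounds the transition matrix of the diagonal part by $D\exp\int_s^tR$ for all $s\le t$, with a suitable function $R$ and constant $D$. One then makes the off-diagonal part small by scaling, passes to an integral equation by variation of constants, and applies the Gronwall--Bellman lemma.

Here we modify the substitution of \cite{DHX11} so that each diagonal coefficient is replaced by \emph{its own} block mean. A function and its mean have the same integral over the block, so the substitution returns to its initial value at the end of every block. This has three consequences:
\begin{enumerate}
\item[(i)] there is one continuous change of variables on the whole half-line, so nothing has to be matched or iterated;
\item[(ii)] the Liao-type exponent is the upper time average of the largest new diagonal coefficient, so it suffices to differentiate the squared Euclidean norm, without transition matrices or integral equations;
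\item[(iii)] the substitution is fixed at both ends of each block, which gives a better bound on its distortion and hence a larger perturbation threshold in the diagonal case.
\end{enumerate}

The ingredients are classical. Removing the oscillating part of a coefficient by means of its bounded primitive is the basic step of averaging \cite{BM}. For diagonal systems, with sliding (Steklov) means in place of block means, it is known as the $H$-transformation. Scaling the coordinates by a geometric progression is the $\beta$-transformation, which is also used in \cite{DHX11}. See \cite{BVGN,Adr} for both. What we add is the observation that one such substitution, fitted to the blocks that define the exponent, gives the whole theorem with an improved constant. The proof uses no result from the works cited.

Section~\ref{sec2} expresses the Liao-type exponent through block means. Section~\ref{sec3} contains the theorem, its proof, and an example on the sharpness of the threshold. Section~\ref{sec4} gives some closing comments.

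%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Liao-type exponents and block means}\label{sec2}

As in \cite{DHX11}, assume that $\tau_n-\tau_{n-1}\le T_*$ for all $n$, and fix integers $0=n_0<n_1<\dotsb$ with $n_k-n_{k-1}\le\varDelta$. Put
\[
t_k=\tau_{n_k}\quad\text{and}\quad T=\varDelta T_*.
\]
The intervals $(t_{k-1},t_k]$, which we call \emph{blocks}, partition $\R_+$ and have length at most $T$. Write $A_{u(t)}(t)=[a_{j\ell}(t)]$ and $a_j=a_{jj}$, and let
\[
\gamma=\sup_{j,\,t>0}a_j(t)-\inf_{j,\,t>0}a_j(t).
\]

\begin{defn}[\cite{DHX11}]\label{def2.1}
The \emph{Liao-type exponent} associated with $\{n_k\}$ is
\[
\chi=\limsup_{s\to+\infty}\frac1{t_s}\sum_{k=1}^s\max_{1\le j\le d}\int_{t_{k-1}}^{t_k}a_j(t)\,dt.
\]
\end{defn}

Let $\bar a_j$ be the step function that equals, on each block, the mean of $a_j$ over that block. The sum in Definition~\ref{def2.1} is exactly $\int_0^{t_s}\max_j\bar a_j$. Since $|\bar a_j|\le\alpha$ and the blocks have bounded length, it follows that
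\begin{equation}\label{eq2.1}
\chi=\limsup_{t\to+\infty}\frac1t\int_0^t\max_{1\le j\le d}\bar a_j(s)\,ds.
\end{equation}

\begin{lem}\label{lem2.2}
The functions $p_j(t)=\int_0^t(\bar a_j(s)-a_j(s))\,ds$ satisfy $|p_j(t)|\le\gamma T/4$ for all $t\ge0$.
\end{lem}

\begin{proof}
Each $p_j$ vanishes at every $t_k$. Any other $t$ cuts its block into a left and a right part, of lengths $h_-$ and $h_+$, on which $a_j$ has means $m_-$ and $m_+$. Then
\[
p_j(t)=h_-\left(\frac{h_-m_-+h_+m_+}{h_-+h_+}-m_-\right)=\frac{h_-h_+}{h_-+h_+}\,(m_+-m_-).
\]
The last fraction is at most $(h_-+h_+)/4\le T/4$, and $|m_+-m_-|\le\gamma$.
\end{proof}

\begin{Example}\label{ex2.3}
In \cite[Example~2.2]{DHX11}, the modes $\diag(1,-2)$ and $\diag(-2,1)$ alternate at the integer times, and $t_k=2k$. Thus $T=2$, $\gamma=3$, and $\bar a_1=\bar a_2=\chi=-1/2$. The function $p_2=-p_1$ moves linearly between $0$ at the even integers and $3/2$ at the odd ones, so the bound of Lemma~\ref{lem2.2} is attained. The substitution $y_j=e^{p_j}x_j$ turns the unperturbed system, both of whose modes are unstable, into $\dot y=-y/2$.
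\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A criterion of global exponential stability}\label{sec3}

We keep the hypothesis \eqref{eq1.1} and the assumptions of Section~\ref{sec2}. The following is \cite[Theorem~3.1]{DHX11}, with an improved constant in the diagonal case.

\begin{thm}\label{thm3.1}
Suppose that every $A_i(t)$ is upper triangular and that $\chi<0$. Then there is $\delta>0$, independent of the $F_i$, such that \eqref{eq1.2} is globally exponentially stable whenever $L(t)\le L_\infty$ for some constant $L_\infty<\delta$ and all sufficiently large $t$.

If every $A_i(t)$ is diagonal, one may take
\[
\delta=|\chi|\exp\left(-\tfrac12\gamma\varDelta T_*\right),
\]
and hence also the value $|\chi|\exp(-2\gamma\varDelta T_*)$ given in \cite{DHX11}.
\end{thm}

\begin{proof}
Put $K=e^{\gamma T/2}$ and $\nu=\sup_{t>0}\bigl(\sum_{j<\ell}a_{j\ell}(t)^2\bigr)^{1/2}$, which is finite by \eqref{eq1.1}. Fix $q\ge1$ so large that
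\begin{equation}\label{eq3.1}
\delta:=q^{1-d}\left(\frac{|\chi|}{K}-\frac{\nu}{q}\right)>0.
\end{equation}
In the diagonal case $\nu=0$, and $q=1$ gives the stated $\delta$. After enlarging $L(\cdot)$, we may assume that it is constant on a bounded initial interval and equal to $L_\infty$ afterwards.

Define
\[
w_j(t)=q^{\,j}e^{p_j(t)},\qquad W(t)=\diag(w_1(t),\dotsc,w_d(t)).
\]
By Lemma~\ref{lem2.2}, for all $s,t\ge0$ and all $j,\ell$,
\begin{equation}\label{eq3.2}
\frac{w_j(s)}{w_\ell(t)}\le Kq^{\,j-\ell},\qquad\text{and so}\qquad\|W(s)\|\,\|W(t)^{-1}\|\le Kq^{d-1}.
\end{equation}
Let $x$ be a solution of \eqref{eq1.2}. The function $y=Wx$ is locally absolutely continuous. Since $\dot w_j=(\bar a_j-a_j)w_j$, it satisfies, almost everywhere,
\begin{equation}\label{eq3.3}
\dot y=\diag(\bar a_1,\dotsc,\bar a_d)\,y+Ny+WF_{u(t)}(t,x),
\end{equation}
where $N$ has entries $a_{j\ell}w_j/w_\ell$ for $j<\ell$ and zeros elsewhere. By \eqref{eq3.2} these entries have modulus at most $(K/q)|a_{j\ell}|$. The operator norm is at most the Frobenius norm, so $\|N\|\le K\nu/q$. By \eqref{eq1.1} and \eqref{eq3.2}, the last term of \eqref{eq3.3} has norm at most $Kq^{d-1}L(t)\|y\|$. Taking the inner product of \eqref{eq3.3} with $y$, we obtain
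\begin{equation}\label{eq3.4}
\frac{d}{dt}\|y\|^2\le2\rho(t)\|y\|^2,\qquad\text{where}\quad
\rho(t)=\max_j\bar a_j(t)+\frac{K\nu}{q}+Kq^{d-1}L(t).
\end{equation}
Thus $\|y(t)\|^2\exp\bigl(-2\int_0^t\rho\bigr)$ is nonincreasing, and \eqref{eq3.2} gives
\begin{equation}\label{eq3.5}
\|x(t)\|\le Kq^{d-1}\|x(0)\|\exp\int_0^t\rho(s)\,ds.
\end{equation}
In particular $x$ cannot blow up, so it extends to all $t\ge0$. Finally, by \eqref{eq2.1} and \eqref{eq3.1},
\[
\limsup_{t\to+\infty}\frac1t\int_0^t\rho(s)\,ds
=\chi+\frac{K\nu}{q}+Kq^{d-1}L_\infty=-Kq^{d-1}(\delta-L_\infty)<0.
\]
For $0<\mu<Kq^{d-1}(\delta-L_\infty)$, the function $\mu t+\int_0^t\rho$ is therefore bounded above on $[0,+\infty)$. Hence \eqref{eq3.5} yields $\|x(t)\|\le Ce^{-\mu t}\|x(0)\|$, with $C$ independent of the solution.
\end{proof}

Boundedness of $L(\cdot)$ is a standing assumption in \cite[\S1]{DHX11}, and it served above only to cross the initial interval. Suppose that one knows merely that $L(t)\le L_\infty<\delta$ for $t\ge t_*$. Integrating \eqref{eq3.4} from $t_*$ then gives $\|x(t)\|\le Ce^{-\mu t}\|x(t_*)\|$ for $t\ge t_*$. So every solution defined on $\R_+$ still has a negative Lyapunov exponent, which is the form of the conclusion reached in \cite{DHX11}.

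For the system of Example~\ref{ex2.3}, Theorem~\ref{thm3.1} gives $\delta=\frac12e^{-3}$ in place of $\frac12e^{-12}$. The next example, which is not needed for the proof, shows that the coefficient of $\gamma\varDelta T_*$ cannot be improved further.

\begin{Example}\label{ex3.2}
Let $b>0$, $\mathcal I=\{0,1\}$, and
\[
A_0=\begin{bmatrix}-1+b&0\\0&-1-b\end{bmatrix},\qquad
S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_1=SA_0S.
\]
Let $\sigma$ repeat the word $0,1,1,0$, and take $\tau_n=n/2$ and $n_k=2k$. Every block contains each mode for time $1/2$. Hence $\chi=-1$, $\gamma=2b$ and $\varDelta T_*=1$, and Theorem~\ref{thm3.1} gives $\delta=e^{-b}$. We claim that the perturbation
\[
F_0(t,x)=F_1(t,x)=L_bSx,\qquad L_b=\frac{e\,b}{\sinh b},
\]
makes the system unstable.

Put $B=A_0+L_bS$. From time $1/2$ on, the coefficient matrices $SBS$ and $B$ alternate, each for one unit of time. The transition matrix over one period is therefore $e^BSe^BS=(e^BS)^2$. With $\omega=(b^2+L_b^2)^{1/2}>b$, we have $(B+I)^2=\omega^2I$, so
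\[
e^B=e^{-1}\left(\cosh\omega\,I+\frac{\sinh\omega}{\omega}(B+I)\right)
\qquad\text{and}\qquad
\tr(e^BS)=2\,\frac{b}{\sinh b}\,\frac{\sinh\omega}{\omega}>2.
\]
Thus $e^BS$ has an eigenvalue of modulus greater than $1$, and some solution grows exponentially. This proves the claim.

As $b\to+\infty$ we have $L_b\sim2e\,b\,e^{-b}$. Given any constants $\kappa>0$ and $c<1/2$, it follows that $L_b<\kappa e^{-2cb}$ for large $b$. Consequently the diagonal statement of Theorem~\ref{thm3.1} is false with $\delta=\kappa|\chi|\exp(-c\gamma\varDelta T_*)$, already for $d=2$.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec4}

For bounded upper triangular linear parts and blocks of bounded length, the criterion of Dai, Huang and Xiao reduces to the inequality \eqref{eq3.4} for the single function $\|W(t)x\|^2$. Besides shortening the argument of \cite{DHX11}, this gives the following:
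\begin{enumerate}
\item[(1)] one explicit threshold, \eqref{eq3.1}, covers the diagonal and the triangular cases together;
\item[(2)] in the diagonal case the coefficient of $\gamma\varDelta T_*$ in the exponent drops from $2$ to $1/2$, which is the least possible.
\end{enumerate}
We do not claim that the threshold itself is optimal. In Example~\ref{ex3.2}, the guaranteed threshold and the size of the destabilizing perturbation differ by a factor of order $\gamma\varDelta T_*$ as $b\to+\infty$.

\end{document}
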